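# How Many Interventions Can Differential Privacy Survive? A Sharp Threshold for Bias-Control Limited Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bias-Control Limited (BCL) source, an adversary may bias every coin by δ and may fix up to b coins outright. Earlier work on differential privacy with this source, by Dodis and Yao and by Yao and Li, relates b to the *error* of the mechanism. We ask instead how large b can be relative to the *number n of coins*. For counting queries, the critical fraction of fixed coins is exactly

$$\frac bn=\frac{1-\delta}{3-\delta}.$$

Below this fraction, an explicit mechanism achieves pure differential privacy with exponentially small privacy loss and relative error on sufficiently large databases. Above it, no mechanism with finite privacy loss has asymptotically better worst-case error than a constant answer, however large the database is. For δ > 0 we determine the optimal number of coins up to an additive logarithmic term.

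The proofs connect BCL sources with error-correcting codes with feedback. The construction runs the liar-game strategy of Spencer and Winkler on pairs of opposite predictors, and moves coin strings from one output to the next in lexicographic order.

## 1 Introduction

A differentially private mechanism [DMNS06] is usually analyzed with fair and independent coins. Physical sources need not supply such coins, and often cannot be repaired. For example, no nearly fair bit can be extracted deterministically from a Santha–Vazirani (SV) source, in which each bit may have bias δ given the past [SV86]. Dodis, López-Alt, Mironov and Vadhan [DLMV12] showed that counting queries can nevertheless be answered privately with SV coins. Their mechanism uses consistent sampling: neighboring databases give the same answer on almost all coin strings.

The BCL source [Dod01] strengthens the SV adversary with the *interventions* of Lichtenstein, Linial and Saks [LLS89]. At up to b adaptively chosen steps, the adversary dictates the next bit. Dodis and Yao [DY15] proved that, for δ > 0, the error of a private mechanism must then grow exponentially in b. Yao and Li [YL] proposed a finite-precision Laplace mechanism for this source. Its main ingredient is a truncation rule that reads about one extra coin for each intervention.

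That rule raises a question which, to our knowledge, has not been studied. The randomness complexity of differential privacy has been investigated for perfect coins [CSV25, GKKM26]. With a faulty generator it has a further meaning: longer runs contain more faults, so the ratio b/n is the fault rate that a mechanism tolerates.

QUESTION. *How many coins does an intervention cost? Equivalently, what fraction of the coins of a private and accurate mechanism can the adversary fix?*

Extraction gives no positive fraction. Even for δ = 0, an adversary with ω(√n) interventions can make any one-bit function of n coins almost constant [LLS89].

**Our Results and Techniques.**

Put q = (1−δ)/2, and let m(b,β) be the least m with Pr[Bin(m,q) ≤ b] ≤ β. Let n\* be the least number of coins with which a count can be released with privacy loss ξ, relative error α and failure probability β. Both guarantees must hold for every BCL distribution. For each δ ∈ (0,1) we prove

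$$b+m(b,\beta)\ \le\ n^*\ \le\ b+m(b,\beta)+O_\delta\Big(\log\frac{b+1}{\alpha\beta\xi}\Big).$$

In particular, when the other parameters are fixed and b → ∞,

$$n^*=\frac{3-\delta}{1-\delta}\,b+\frac{\sqrt{2(1+\delta)}}{1-\delta}\,z_\beta\sqrt b+O(\log b),\tag{1}$$

where $z_\beta$ is the upper β-quantile of the standard normal distribution.

The lower bound comes from a conflict between the two guarantees. Privacy requires that the adversary cannot *avoid* the coins that give a wrong answer, while accuracy requires that it cannot *force* them. An unavoidable set contains a decoding ball of a feedback code in the sense of Berlekamp [Ber64], and such a ball can be forced when n is too small.

For the upper bound we reserve balls for all the outputs. This makes every output unavoidable, but it does not make ξ small. The adversary can push the probability of a ball of radius b down to $q^{n-b}$, whereas a single string can have probability $(1-q)^{n-b}$. We therefore arrange the balls in opposite pairs. As the count grows, the unreserved strings change their output one at a time, in the lexicographic order that runs from one ball of a pair to the other. The string being moved then branches off more than b times towards each of the two outputs, and the adversary cannot block all of these branches. The main work is to show that an unblocked branch keeps enough probability after the other reserved balls are deleted from it.

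We obtain the following.

- *A lower bound for every mechanism with finite privacy loss, including mechanisms that read a variable number of coins (Theorem 1).*
- *A strengthening of the Spencer–Winkler analysis [SW92] of the liar game, which gains from any randomness in the answers (Lemma 2).*
- *An explicit mechanism that matches the lower bound up to an additive logarithmic term (Theorems 2–4), and hence the threshold (1−δ)/(3−δ) (Corollary 1).*
- *A proof that one extra coin per intervention is too few even if accuracy is required only for uniform coins (Proposition 1). This affects the privacy claim of [YL]; see Section 4.3.*

## 2 Preliminaries

Throughout, δ ∈ [0,1), p = (1+δ)/2 and q = (1−δ)/2, so that 1−2q = δ. For a distribution P on bit strings and a string $\mathbf s$, we write $P(\mathbf s)$ for the probability that a sample begins with $\mathbf s$. Relative entropy, in nats, is denoted by KL. For numbers x and y, KL(x‖y) refers to the corresponding Bernoulli distributions.

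**Definition 1** ([Dod01]). *A distribution on bit sequences belongs to $\mathcal{BCL}(\delta,b)$ if, after every prefix of positive probability, the next step is one of the following:*

*(A) an* intervention*, in which the next bit is determined by the prefix;*

*(B) a* free *step, in which each value of the next bit has conditional probability in [q,p].*

*Every sequence in the support may contain at most b interventions. The restrictions of these distributions to the first n bits form $\mathcal{BCL}(\delta,b,n)$.*

The positions of the interventions may depend on earlier bits. Any member of $\mathcal{BCL}(\delta,b,n)$ can be continued with fair coins.

Databases are strings D ∈ {0,1}^N, and two databases are neighbors if they differ in one position. The query is the Hamming weight wt(D). A mechanism maps D and a coin sequence $\mathbf r$ to an integer $M(D;\mathbf r)$. It is an *n-coin mechanism* if it depends only on the first n coins.

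**Definition 2.** *M is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private if for all neighbors $D_1,D_2$, all z ∈ ℤ and all $P\in\mathcal{BCL}(\delta,b)$,*

$$P[M(D_1)=z]\le(1+\xi)\,P[M(D_2)=z].$$

*M has* finite privacy loss *if this holds for some ξ < ∞.*

**Definition 3.** *M is (α,β)-accurate if $P[\,|M(D)-\mathrm{wt}(D)|>\alpha N\,]\le\beta$ for all D and all $P\in\mathcal{BCL}(\delta,b)$.*

Let $F_b(m)=\Pr[\mathrm{Bin}(m,q)\le b]$, so that $m(b,\beta)=\min\{m:F_b(m)\le\beta\}$. We use the median bound Pr[Bin(m,q) ≤ ⌈qm⌉] ≥ 1/2 of [KB80]. It gives

$$b<q\cdot m(b,\beta)\qquad\text{for }\beta<1/2.\tag{2}$$

We also use Ville's inequality: a nonnegative supermartingale that starts at a reaches the value a′ with probability at most a/a′.

## 3 Unavoidable Sets and Feedback Balls

In this section we describe the sets of coins that the adversary cannot avoid, and deduce the lower bounds.

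**Definition 4.** *A* predictor *is a function π: {0,1}^{<n} → {0,1}. It makes a* mistake *at step t of $\mathbf r$ if $r_t\ne\pi(r_1\ldots r_{t-1})$. The* feedback ball *Ball(π,j) consists of the n-bit strings on which π makes at most j mistakes.*

*A set A ⊆ {0,1}^n is* j-unavoidable *if P(A) > 0 for every $P\in\mathcal{BCL}(\delta,j,n)$, and* j-avoidable *otherwise.*

A predictor is the same object as a codeword of a feedback code [Ber64]. The map from a string to its sequence of mistakes is a bijection of {0,1}^n.

**Lemma 1.** *Every j-unavoidable set contains Ball(π,j) for some predictor π.*

*Proof.* We use induction on n, the case n = 0 being trivial. Let $A_0,A_1\subseteq\{0,1\}^{n-1}$ be the sections of A according to the first bit.

One section, say $A_0$, is j-unavoidable. Otherwise the adversary could toss a fair first coin and then avoid A. If j ≥ 1, then $A_1$ is (j−1)-unavoidable, since otherwise the adversary could fix the first bit to 1 and then avoid A.

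Let π predict 0 first, and continue with the predictors given by induction for the two sections. If j = 0, its behavior after a first bit 1 is arbitrary. □

Say that $\mathbf r\in\{0,1\}^n$ *settles* D if all extensions of $\mathbf r$ give the same output on D, and this output differs from wt(D) by less than N/2.

**Theorem 1.** *Let M have finite privacy loss for $\mathcal{BCL}(\delta,b)$, and let n ≥ b. There are D ∈ {0^N,1^N} and $P\in\mathcal{BCL}(\delta,b)$ such that, with probability at least $F_b(n-b)$, the first n coins do not settle D.*

*Proof.* Let A be the set of n-bit strings that do not settle 0^N.

Suppose that P(A) = 0 for some P in the source. Then M(0^N) < N/2 almost surely under P. Applying privacy N times shows that M(1^N) < N/2 almost surely as well. So almost surely the first n coins do not settle 1^N.

Otherwise A is b-unavoidable, and it contains some Ball(π,b). Let P fix the first b bits to the predictions of π, and afterwards follow each prediction with probability p. The number of mistakes has distribution Bin(n−b,q). Hence $P(A)\ge F_b(n-b)$. □

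A weaker bound holds when accuracy is required only for uniform coins.

**Proposition 1.** *Let M have finite privacy loss for $\mathcal{BCL}(\delta,b)$. Suppose that each of 0^N and 1^N is settled by more than 4/5 of the n-bit strings. Then n ≥ 2b+2.*

*Proof.* Let A be as above, and let A′ be the set of strings that settle 1^N. Assume n ≤ 2b+1. By Lemma 1, every b-unavoidable set of strings of a length at most n has density at least 1/2.

We claim that every $\mathbf r\in A'$ has a prefix among whose extensions A has density at least 1/4. If $\mathbf r\in A$, take $\mathbf r$ itself. Otherwise consider the sections of A in the n subtrees that branch off the path of $\mathbf r$. If all were b-avoidable, the adversary could use fair coins while the sequence follows $\mathbf r$, and avoid A once it departs. This would give P(A) = 0 and $P(\mathbf r)>0$, which contradicts privacy as in Theorem 1. So one of these sections has density at least 1/2, and its branching point is the required prefix.

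The minimal prefixes with this property define disjoint subcubes that cover A′. Thus $|A|\ge|A'|/4>2^n/5$, a contradiction. □

## 4 Accurate and Private Mechanisms with Few Coins

In this section δ ∈ (0,1) is fixed, and implicit constants depend only on δ. Let b ≥ 0, α, β ∈ (0,1/2) and ξ ∈ (0,1], and put

$$L=\ln\frac{b+1}{\alpha\beta\xi}>1.$$

### 4.1 Explicit Construction

**Constants depending on δ.** Choose x, κ and g as follows.

- If δ ≤ 1/3, choose x ∈ (0,δ) such that κ := KL(1−x‖q) < ln(1/p). Put g = δ−x.
- If δ > 1/3, choose x ∈ (q/p,1/2) such that κ := KL(x‖q) < ln(1/p). Put g = xp−q.

Such an x exists by continuity. Indeed, for δ ≤ 1/3,

$$\mathrm{KL}(1-\delta\|q)-\ln(1/p)=(1-\delta)\ln(1+\delta)-\delta\ln(1/\delta)<0.$$

For δ > 1/3, the number θ = q/p lies in (q,1/2), and

$$\mathrm{KL}(\theta\|q)=\theta\ln(1/p)+(1-\theta)\ln\frac{1-\theta}{p}<\ln(1/p).$$

In both cases 0 < g < δ. Put ε = g/12, and fix c > 0 and γ₀ ∈ (0,1/4] with

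$$\frac{\kappa}{1-2\gamma_0}\le\ln(1/p)-c.\tag{3}$$

**Parameters.** For a constant C = C(δ) chosen in Section 4.2, let

$$K=\lceil 2/\alpha\rceil,\quad k=\Big\lceil\frac1c\ln\frac4{q\xi}\Big\rceil,\quad m_0=m(b,\beta),\quad \Delta=\lceil CL\rceil,\quad m=m_0+\Delta,\quad n=b+m.$$

Assume N ≥ 2^n/α and put S = ⌊αN⌋. Then S ≥ 2^n and N ≤ KS ≤ 3N.

**The mechanism $M^*$.** The input is a database with wt(D) = y and a string $\mathbf r\in\{0,1\}^n$.

**Step 1.** *Run 2K predictors, indexed by W = {±1,…,±K}, along $\mathbf r$. Let $e_u(t)$ be the number of mistakes of u in the first t steps. At time t, sort W by increasing $e_u(t)$, breaking ties by increasing u. The predictor of rank i predicts that the next bit is i mod 2. The predictor of rank 1 is the* leader *at time t.*

**Step 2.** *Call $\mathbf r$* reserved *if $e_u(n)\le b+k$ for some u. In this case output jS if the final leader is +j, and (j−1)S if it is −j.*

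**Step 3.** *Otherwise, let $\mathrm{val}_u(\mathbf r)\in\{0,\ldots,2^n-1\}$ be the integer whose binary digits, most significant first, indicate the mistakes of u. Output*

$$S\cdot\big|\{\,j\in\{1,\ldots,K\}:(j-1)S+\mathrm{val}_j(\mathbf r)<y\,\}\big|.$$

The running time is polynomial in n, 1/α and log N, given y.

*Remark 1.* The predictors u and −u always disagree. Indeed, if they have disagreed so far, then $e_{-u}(t)=t-e_u(t)$. Hence u ↦ −u reverses the sorted order, and the ranks i and 2K+1−i have opposite parities. It follows that

$$\mathrm{val}_{-u}=2^n-1-\mathrm{val}_u.\tag{4}$$

*Remark 2.* The odd/even rule in Step 1 is the strategy of Spencer and Winkler [SW92]; see also the accounts in [CE09, GGZ22]. Step 3 rounds y at random thresholds, in the spirit of the consistent sampling of [DLMV12].

### 4.2 Concrete Results for Privacy and Accuracy

**A separation lemma.** Spencer and Winkler's analysis shows that the three smallest mistake counts have sum roughly t or more, and uses the fact that the two best predictors always disagree. We need a version in which randomness in the bits adds to this sum.

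**Lemma 2.** *Let Q be any distribution on {0,1}^n. Let $x_t\in[0,1/2]$ be a function of the first t−1 bits such that each value of bit t has conditional probability at least $x_t$. Put $X(t)=x_1+\cdots+x_t$. For γ ∈ (0,1), put*

$$\Lambda=1+\frac{12}{\varepsilon}\ln\frac{16K^3n}{\gamma}.$$

*With probability at least 1−γ, the following hold for all 0 ≤ σ ≤ t ≤ n and all distinct u, v ∈ W:*

*(i) $e_u(t)-e_u(\sigma)\ge X(t)-X(\sigma)-\varepsilon t-\Lambda$;*

*(ii) $e_u(t)+e_v(t)+\max\{e_u(t),e_v(t)\}\ge t+X(t)-\varepsilon t-\Lambda$.*

*Proof.* Let λ = ε/6 and Λ₀ = (Λ−1)/2, so that exp(−λΛ₀) = γ/(16K³n).

*Single predictors.* Given the past, u errs at step t with probability at least $x_t$. Hence the conditional mean of $\exp(-\lambda(e_u(t)-e_u(t-1)))$ is at most $\exp(-\lambda x_t+\lambda^2)$. Apply Ville's inequality for each u and each starting time σ < n. Except with probability 2Kn·exp(−λΛ₀),

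$$e_u(t)-e_u(\sigma)\ge X(t)-X(\sigma)-\lambda t-\Lambda_0\quad\text{for all }u\text{ and }\sigma\le t.\tag{5}$$

This implies (i).

*Triples.* Give each three-element set T ⊆ W the weight $\exp(-\lambda\sum_{u\in T}e_u(t))$, and let $\Phi_t$ be the total weight. Fix the first t−1 bits, and let $d_u$ be the fraction of $\Phi_{t-1}$ carried by triples containing u. Then $0\le d_u\le1$ and $\sum_u d_u=3$.

If $e_u(t-1)\le e_v(t-1)$, then replacing v by u in a triple that does not contain u cannot decrease its weight. So $d_u$ is nonincreasing along the sorted order. Let $d_{\rm odd}$ and $d_{\rm even}$ be the sums over the odd and even ranks. Their difference is an alternating sum, so $0\le d_{\rm odd}-d_{\rm even}\le1$. In particular $d_{\rm even}\ge1$.

The set J of predictors that err at step t is one of these two classes, each with probability at least $x_t$. Therefore

$$\mathbb E\sum_{u\in J}d_u\ \ge\ (1-x_t)d_{\rm even}+x_t(3-d_{\rm even})\ \ge\ 1+x_t.$$

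Since exp(−λj) ≤ 1−λj+5λ² for 0 ≤ j ≤ 3, we obtain

$$\mathbb E[\Phi_t\mid r_1\ldots r_{t-1}]\le\Phi_{t-1}\exp\big(-\lambda(1+x_t)+5\lambda^2\big).$$

Thus $\Phi_t\exp(\lambda(t+X(t))-5\lambda^2t)$ is a supermartingale with initial value at most 8K³. Except with probability 8K³·exp(−λΛ₀),

$$\sum_{u\in T}e_u(t)\ge t+X(t)-5\lambda t-\Lambda_0\quad\text{for all }T\text{ and }t.\tag{6}$$

The two failure probabilities sum to at most γ.

*Pairs.* Assume (5) and (6), and fix u, v and t. Let σ ≤ t be the last time at which a third predictor w satisfies $e_w(\sigma)\le\max\{e_u(\sigma),e_v(\sigma)\}$. Time 0 qualifies, so σ exists. At times σ+1,…,t the predictors u and v occupy the first two ranks, so they disagree at steps σ+2,…,t. Hence

$$e_u(t)+e_v(t)\ge e_u(\sigma)+e_v(\sigma)+t-\sigma-1.$$

By (5),

$$\max\{e_u(t),e_v(t)\}\ge e_w(\sigma)+X(t)-X(\sigma)-\lambda t-\Lambda_0.$$

Add these inequalities and apply (6) to {u,v,w} at time σ. The total loss is at most 6λt+2Λ₀+1 = εt+Λ, which proves (ii). □

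**The choice of C.** From now on let γ = γ₀β/(b+1), let Λ be as in Lemma 2, and put

$$R=\varepsilon n+\Lambda,\qquad h=k+2\Lambda+1.$$

A Chernoff bound gives m₀ = O(b+ln(1/β)). Hence k, Λ and ln(1/γ) are all O(L+ln C), whereas m ≥ Δ ≥ CL. By (2), b < qm, so n ≤ 2m and 3εn ≤ gm/2. We can therefore fix C, depending only on δ, so that

$$2k+3R<gm,\tag{7}$$

$$\Pr[\mathrm{Bin}(\Delta,q)\le h]\le\gamma.\tag{8}$$

Finally, for 1 ≤ j ≤ n and μ ∈ [0,1], Hoeffding's inequality gives

$$\Pr[\mathrm{Bin}(j,\mu)>\mu j+\varepsilon j+\Lambda]\le\exp(-8\varepsilon\Lambda)\le\gamma/n.\tag{9}$$

**Analysis of privacy and accuracy.**

**Theorem 2.** *$M^*$ is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private.*

Neighboring counts disagree on at most one coin string, so we must show that this string is much less likely than either of its two outputs. We find a free step at which it could have turned towards the desired output. Below that step, we steer the source away from all competing balls. The relative entropy of the steering is less than ln(1/p) per step, while following one prescribed string costs at least ln(1/p) per free step. The difference gives the factor ξ.

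**Proposition 2.** *Let u ∈ W, and let $\mathbf r$ be a string on which u makes more than b+k mistakes. Let $G_u(\mathbf r)$ be the set of strings $\mathbf r'$ such that $\mathrm{val}_u(\mathbf r')<\mathrm{val}_u(\mathbf r)$ and every v ≠ u makes more than b+k mistakes on $\mathbf r'$. Then for every $P\in\mathcal{BCL}(\delta,b,n)$,*

$$P(\mathbf r)\le\xi\,P(G_u(\mathbf r)).$$

*Proof.* We may assume $P(\mathbf r)>0$.

*An unblocked branch.* At most b steps along $\mathbf r$ are interventions, so some mistake of u occurs at a free step. Let t be the first such step, and let b′ ≤ b be the number of earlier mistakes of u. All of those occurred at interventions.

Let $\mathbf s$ be $r_1\ldots r_t$ with its last bit flipped. Every extension of $\mathbf s$ has a smaller $\mathrm{val}_u$ than $\mathbf r$. Put

$$a=t-b',\qquad \ell=n-t-(b-b')=m-a.$$

On $\mathbf r$, the predictor u makes at least b+k−b′ mistakes after step t. Hence k ≤ ℓ ≤ m.

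Every extension of $r_1\ldots r_{t-1}$ in the support of P has at most b−b′ further interventions, and so has at least ℓ free steps after step t. In particular,

$$P(\mathbf r)\le p^{\ell}\,P(r_1\ldots r_{t-1}),\qquad P(\mathbf s)\ge q\,P(r_1\ldots r_{t-1}).\tag{10}$$

Let $P_{\mathbf s}$ be P conditioned on the prefix $\mathbf s$. Let E be the event that $e_v(n)>b+k$ for all v ≠ u. Then $P(G_u(\mathbf r))\ge P(\mathbf s)P_{\mathbf s}(E)$.

*Steering.* Define Q to have the same transition probabilities as $P_{\mathbf s}$, except at the first ℓ free steps after step t. We call these steps *steered*.

- If δ ≤ 1/3, a steered bit equals the prediction of u with probability 1−x.
- If δ > 1/3, and one value of a steered bit has probability below x under P, its probability is raised to x. Otherwise the step is unchanged.

In the first case 1−x ≥ p, so the relative entropy of a steered step is at most KL(1−x‖q). In the second case it is at most KL(x‖q). By the chain rule,

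$$\mathrm{KL}(Q\|P_{\mathbf s})\le\kappa\ell.\tag{11}$$

Apply Lemma 2 to Q, with $x_i=x$ at steered steps and $x_i=0$ elsewhere. Then X(t) = 0 and X(n) = xℓ. We show that Q(E) ≥ 1−2γ. Assume that the conclusions of the lemma hold and that $e_v(n)\le b+k$ for some v ≠ u.

Case 1: δ ≤ 1/3. The predictor u makes b′ mistakes on $\mathbf s$, and there are b−b′ unsteered steps after it. Its number of mistakes at steered steps has distribution Bin(ℓ,x). So by (9), outside a further event of probability γ,

$$e_u(n)\le b+x\ell+R.$$

Lemma 2(ii) at time n now gives

$$n+x\ell-R\le(b+x\ell+R)+(b+k)+(b+k+x\ell+R).$$

That is, m−2b−xℓ ≤ 2k+3R. The left side is at least (1−2q−x)m = gm, which contradicts (7).

Case 2: δ > 1/3. Lemma 2(ii) at time t gives $b'+e_v(t)+(b+k)\ge t-R$. Thus $e_v(t)\ge a-b-k-R$, and

$$e_v(t)\ge x\,e_v(t)\ge x(a-b)-k-R.$$

By Lemma 2(i) and ℓ = m−a,

$$e_v(n)\ge x(m-b)-k-2R\ge xpm-k-2R.$$

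Since $e_v(n)\le b+k\le qm+k$, we get gm ≤ 2k+2R, which again contradicts (7).

*Returning to P.* By data processing,

$$\mathrm{KL}(Q\|P_{\mathbf s})\ge Q(E)\ln\frac1{P_{\mathbf s}(E)}-\ln2.$$

Combining this with (11), (3) and Q(E) ≥ 1−2γ₀ ≥ 1/2 yields

$$P_{\mathbf s}(E)\ge\tfrac14\,p^{\ell}\exp(c\ell).$$

By (10) and ℓ ≥ k,

$$P(G_u(\mathbf r))\ge\tfrac q4\exp(ck)\,P(\mathbf r)\ge P(\mathbf r)/\xi.\qquad\square$$

*Proof of Theorem 2.* Consider the counts y and y+1, where y = (j−1)S+i with 1 ≤ j ≤ K and 0 ≤ i < S. Reserved strings give the same output for both counts. An unreserved string gives jS for both if $\mathrm{val}_j<i$, and (j−1)S for both if $\mathrm{val}_j>i$.

Since $\mathrm{val}_j$ is injective, the outputs differ on at most one string $\mathbf r$. If it exists, this string is unreserved and has $\mathrm{val}_j(\mathbf r)=i$. Its output changes from (j−1)S to jS.

Every string in $G_j(\mathbf r)$ gives jS for both counts. For an unreserved string this was just noted, and for a reserved one the final leader must be +j. By (4), the same argument shows that every string in $G_{-j}(\mathbf r)$ gives (j−1)S for both counts.

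By Proposition 2, each of the two affected outputs has probability at least $P(\mathbf r)/\xi$ under either count. Its probability changes by exactly $P(\mathbf r)$. So both ratios are at most 1+ξ. □

For accuracy, a union bound over the 2K balls would spoil the second term of (1). We show instead that forcing their union is hardly easier than forcing one ball. The proof is in Appendix A.

**Theorem 3.** *$M^*$ is (α,β)-accurate.*

We can now determine the number of coins.

**Theorem 4.** *Let δ ∈ (0,1), b ≥ 0, α, β ∈ (0,1/2) and ξ ∈ (0,1]. Let n\* be the least n such that, for some N ≥ 1, an n-coin mechanism is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private and (α,β)-accurate. Then*

$$b+m(b,\beta)\le n^*\le b+m(b,\beta)+\Big\lceil C(\delta)\ln\frac{b+1}{\alpha\beta\xi}\Big\rceil.$$

*If n denotes the right side, then $M^*$ attains it for every N ≥ 2^n/α. For fixed δ, α, β and ξ, the expansion (1) holds.*

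*Proof.* The upper bound is Theorems 2 and 3.

For the lower bound, take such a mechanism with n coins. Since α < 1/2, its coins fail to settle a database with probability at most β. If n < b, regard it as a b-coin mechanism; Theorem 1 then gives the contradiction $1=F_b(0)\le\beta$. So n ≥ b, and Theorem 1 gives $F_b(n-b)\le\beta$.

Finally, m(b,β) is the (1−β)-quantile of the waiting time for b+1 successes of probability q. This time is a sum of b+1 independent geometric variables, each with mean 1/q and variance p/q². The Berry–Esseen theorem gives $m(b,\beta)=b/q+z_\beta\sqrt{pb}/q+O(1)$, and (1) follows. □

**Corollary 1.** *Fix δ ∈ [0,1) and ν ∈ [0,1), and let b = ⌊νn⌋.*

*(a) If ν < (1−δ)/(3−δ), there is η > 0 with the following property. For all large n and all $N\ge2^{(1+\eta)n}$, some n-coin mechanism is $(\mathcal{BCL}(\delta,b),2^{-\eta n})$-differentially private and has expected error at most $4\cdot2^{-\eta n}N$ on every database, under every distribution in the source.*

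*(b) If ν > (1−δ)/(3−δ), then for every N, every n-coin mechanism with finite privacy loss has expected error at least (1/2−o(1))N on some database, under some distribution in the source. The o(1) term tends to 0 as n → ∞, uniformly in N.*

*Proof.* The hypothesis of (a) says that ν+ν/q < 1. The source grows with δ, so we may increase δ slightly and assume δ > 0. Put ζ = (1−ν−ν/q)/2 and m′ = ⌈(ν/q+ζ)n⌉. Then $F_b(m')\le\exp(-\Omega(n))$.

Take $\alpha=\beta=\xi=2^{-\eta n}$. For small η and large n we have m(b,β) ≤ m′ and Δ ≤ ζn/2, so $M^*$ uses at most n coins. Its outputs lie in [0,3N], so its expected error is at most (α+3β)N.

In (b) we have ν > q(1−ν), so $F_b(n-b)\to1$. Apply Theorem 1. □

### 4.3 Comparisons to prior work

*The mechanism of Yao and Li.* The privacy bound stated in [YL, Theorem 2] exceeds 1 for every choice of parameters. Moreover, Proposition 1 shows that no finite bound can hold for that mechanism when b is large. It decides an output whose Laplace interval is I from ⌊log₂(2/|I|)+log₂(2^b+1)⌋ coins. The outputs within four grid steps of the true answer have intervals of length Ω(1) and total length above 0.9. So for large b and N, more than 4/5 of the strings of length b+O(1) settle any given database, whereas 2b+2 coins are necessary. The step that fails is in the proof of [YL, Proposition 1], which equates the length of an interval with the fraction of the source's support lying in it. Interventions can remove an interval from the support altogether.

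*Error and database size.* Dodis and Yao [DY15] show that, on sufficiently large databases, a private mechanism has expected error Ω((1+δ)^b/ξ), even under uniform coins. Thus for δ > 0, error exponential in b cannot be avoided. At the smallest admissible N, our error bound is $S=2^n=2^{O(b)}(\alpha\beta\xi)^{-O(1)}$. We have optimized the number of coins and do not claim that the exponents in this error bound are optimal. The construction applies unchanged to every query of sensitivity 1 with values in {0,…,N}.

*Extraction and feedback codes.* For δ = 0, extraction of a bit with constant bias tolerates only Θ(√n) interventions [LLS89], while Corollary 1 shows that private counting tolerates any fraction below 1/3. This is also Berlekamp's threshold for binary feedback codes [Ber64]. Such a code gives disjoint unavoidable sets, but it does not by itself give small probability ratios under bias. The additional ingredients here are the lexicographic transfer between opposite balls, the term X(t) in Lemma 2, and the change of measure in Proposition 2.

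We leave open the exact threshold when accuracy is required only for uniform coins, and the threshold for several queries answered from the same coins.

## A Proof of Theorem 3

*Proof.* If $\mathbf r$ is unreserved and (j−1)S ≤ y ≤ jS, the output is (j−1)S or jS. Its error is then at most S ≤ αN. It remains to show that, for every $P\in\mathcal{BCL}(\delta,b,n)$, a sample is reserved with probability at most β.

*Marking the leader's mistakes.* At a free step, the current leader errs with some conditional probability μ ≥ q. If it errs, *mark* the step with probability q/μ, using auxiliary randomness that exists only in the analysis. Given the past, each free step is marked with probability exactly q. So the marks at successive free steps, continued by independent trials after time n, form an i.i.d. Bernoulli(q) sequence.

Let φ(t) be the number of free steps up to time t, and let U(t) be the number of marks. Since φ(n) ≥ m, the variable U(n) stochastically dominates Bin(m,q). By (9) and a union bound, with probability at least 1−γ,

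$$U(t)\le q\varphi(t)+\varepsilon t+\Lambda\quad\text{for all }t\le n.\tag{12}$$

Apply Lemma 2 to P, with $x_t=q$ at free steps and $x_t=0$ at interventions. Then X(t) = qφ(t).

*Claim.* If (12) and Lemma 2(ii) hold and the string is reserved, then U(n) ≤ b+h.

To prove the claim, let $e_u(n)\le b+k$. Let σ be the last time at which some v ≠ u has $e_v(\sigma)\le e_u(\sigma)$; time 0 qualifies. Lemma 2(ii) gives

$$3e_u(\sigma)\ge\sigma+q\varphi(\sigma)-\varepsilon\sigma-\Lambda.$$

By (12) and φ(σ) ≤ σ,

$$3U(\sigma)\le q\varphi(\sigma)+2q\sigma+3\varepsilon\sigma+3\Lambda.$$

Since 1−2q = δ ≥ 4ε, it follows that $U(\sigma)\le e_u(\sigma)+2\Lambda$.

The predictor u is the leader at all times after σ. So every mark at steps σ+2,…,n is a mistake of u. Hence

$$U(n)\le e_u(n)+2\Lambda+1\le b+h,$$

which proves the claim.

*Conclusion.* Write Bin(m,q) as a sum of independent variables Bin(m₀,q) and Bin(Δ,q). By the claim and (8),

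$$P[\text{reserved}]\le2\gamma+\Pr[\mathrm{Bin}(m,q)\le b+h]\le3\gamma+\Pr[\mathrm{Bin}(m_0,q)\le b-1].$$

By (2), b < qm₀, so the point probabilities of Bin(m₀,q) are nondecreasing on {0,…,b}. Therefore

$$\Pr[\mathrm{Bin}(m_0,q)\le b-1]\le\frac b{b+1}F_b(m_0)\le\frac{b}{b+1}\,\beta.$$

Since 3γ ≤ β/(b+1), the total is at most β. □
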